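\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Non-Adaptive Zero-Error Semi-Quantitative Group Testing with up to a Constant Fraction of Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-quantitative group testing (SQGT), a test adds up chosen amounts of the samples of the positives and reports the sum through a quantizer with $Q$ levels. We study non-adaptive codes that identify, with zero error, every set of at most $\beta N$ positives among $N$ subjects, where $0<\beta\le 1/2$ is fixed and $N$ is large. We prove that such a code needs at least $(1-o(1))N/(Q-1)$ tests, even if the sample amounts are arbitrary non-negative reals and every test has its own thresholds. For tests with two outcomes, individual testing is therefore asymptotically optimal, however small $\beta$ is. We also give a probabilistic construction that determines the order of the optimum. For $2\le Q\le N$ and unrestricted alphabet size, the smallest number of tests is $\Theta(N/Q+N\beta\log(1/\beta)/\log Q)$, with absolute implied constants.
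\end{abstract}

\section{Introduction}
Group testing (GT) seeks to find at most $u$ positives among $N$ subjects by examining pools of samples~\cite{D43}. We consider the combinatorial, non-adaptive problem, in which the pools are fixed in advance and every set of at most $u$ positives must be identified. The savings depend on what a test reveals. In conventional GT, a test only detects the presence of a positive, and individual testing becomes optimal once $u$ exceeds a constant multiple of $\sqrt N$ (see~\cite{DR82,HH01}). In the adder model, a test counts the positives, and $O(N/\log N)$ tests suffice even for $u=N$~\cite{L75}.

Emad and Milenkovic~\cite{EM12} placed both models in one framework, termed semi-quantitative group testing (SQGT); see also~\cite{EM14,EM16}. Each subject contributes an amount from a $q$-ary alphabet to each test, and the total amount coming from positives is quantized to $Q$ levels. Their motivation was that in genotyping, sample material is cheaper than tests. They showed that a large alphabet cancels the effect of a large quantization \emph{step}, as long as the quantizer has enough levels to cover the range of the sums~\cite[Remark~3]{EM12}. This raises a basic question: can a large alphabet also make up for a small \emph{number} of levels? In particular, can it bring the number of tests close to the counting bound $\log\binom Nu/\log Q$?

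Several results suggest that it might. With two rounds, $O(u\log(N/u))$ conventional tests suffice~\cite{DGV05}. For $u=N^\theta$, $\theta<1$, and vanishing error probability, two-outcome tests with selectable thresholds attain the counting bound~\cite{TMS26}. Moreover, Alon and Hod~\cite{AH09}, answering a question of Moran, Naor and Segev~\cite{MNS07}, showed that $O(u\log(N/u))$ non-adaptive tests give zero error if each test may be an arbitrary \emph{monotone} Boolean function. Monotonicity alone is thus no obstacle.

The closest converse known to us is due to Kowalski and Pajak~\cite{KP21}. For binary matrices and the thresholds $1,2,\ldots,Q-1$, they proved that $\Omega(\min\{(u/Q)^2,N/Q\})$ tests are needed, and they gave codes that are optimal up to polylogarithmic factors. Their argument hides a subject by saturating all of its tests. This cannot be done in general SQGT, where a threshold may be far larger than the amounts, and where the amounts in one test may span any number of orders of magnitude. For non-binary matrices, Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} constructed codes with $O(u^2\log N/k)$ tests for $Q=(4k)^k$.\footnote{That paper also announces, without proof, a lower bound that is nearly quadratic in $u$. By Theorem~\ref{thm:upper} below, such a bound cannot hold when the alphabet and the thresholds are both unrestricted.}

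We answer the question when $u=\beta N$ for a fixed $0<\beta\le1/2$ and $N$ is large. Every code, over every alphabet and with every choice of thresholds, needs at least $(1-o(1))N/(Q-1)$ tests. For $Q=2$ this is asymptotically exact. The knowledge that at most one subject in a million is positive does not save even one percent of the individual tests as $N\to\infty$. For $2\le Q\le N$ and unrestricted $q$, we show that the optimal number of tests is
\begin{equation}\label{eq:order}
\Theta\!\left(\frac NQ+\frac{N\beta\log(1/\beta)}{\log Q}\right).
\end{equation}
Hence the counting bound is attainable within a constant factor if and only if $Q=\Omega(1/\beta)$. The main tool is an anti-concentration inequality that holds for all non-negative weights, with no dependence on their range.

The rest of the paper has four parts. Section~\ref{sec:model} sets up the model. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:construction} gives the construction. Section~\ref{sec:optimal} combines the two.

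\section{The Testing Model}\label{sec:model}
Sets are written in calligraphic letters, and $\cN$ is the set of the $N$ subjects. For a function $a$ on $\cN$, we write $a(\cS)=\sum_{x\in\cS}a(x)$. Logarithms and entropies are in base two, except for $\ln$, and $\log^*$ is the iterated logarithm. Constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A \emph{$p$-random} subset contains each element independently with probability $p$.

A test is a row $a:\cN\to\{0,1,\ldots,q-1\}$ of sample amounts. Given integer thresholds $0<\eta_1<\cdots<\eta_{Q-1}$, its outcome on the set of positives $\cS$ is the number of indices $r$ with $a(\cS)\ge\eta_r$. The vector of outcomes of all tests is the \emph{syndrome} of $\cS$.

\begin{defin}
A code \emph{identifies up to $u$ positives} if all sets of size at most $u$ have distinct syndromes. We let $n^*(N,u,Q)$ be the least number of tests of such a code, over all alphabet sizes $q$ and all thresholds.
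\end{defin}

The converse is proved for a more general object.

\begin{defin}
A \emph{comparator} is a function $f(\cS)=\ind\{a(\cS)\ge\theta\}$, where $a:\cN\to[0,\infty)$ and $\theta\in\mathbb R$.
\end{defin}

The syndrome of a code with $n$ tests is determined by $n(Q-1)$ comparators. This remains true if the amounts are non-negative reals and each test has its own quantizer.

We use two standard tools. An element $x$ is \emph{pivotal} for a Boolean function $f$ at $\cG$ if $f(\cG\cup\{x\})\ne f(\cG\setminus\{x\})$.

\begin{prop}\label{prop:russo}
Let $f$ be a non-decreasing Boolean function, let $p$ be uniform on $[0,p_0]$, and let $\cG$ be $p$-random. The expected number of elements pivotal for $f$ at $\cG$ is at most $1/p_0$.
\end{prop}
\begin{proof}
By the Margulis--Russo formula~\cite{R81}, the expected number for a fixed $p$ equals $\frac{d}{dp}P(f(\cG)=1)$. The integral of this derivative over $[0,p_0]$ is at most one.
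\end{proof}

\begin{defin}
The \emph{concentration function} of a real random variable $X$ is $\psi(b)=\sup_z P(z\le X<z+b)$, for $b\ge0$.
\end{defin}

The function $\psi$ is non-decreasing, $\psi(0)=0$, and
\begin{equation}\label{eq:subadd}
\psi(b+b')\le\psi(b)+\psi(b').
\end{equation}

\section{A Converse for Arbitrary Sample Amounts}\label{sec:converse}
Throughout this section, $f_1,\ldots,f_M$ are comparators with amounts $a_i$ and thresholds $\theta_i$.

\subsection{Dithering with Positives}
We first find a small random set of positives that acts as a dither for all comparators at once. If $\psi$ is the concentration function of its contribution to a comparator, then a subject $x$ changes the output with probability at most $\psi(a(x))$. This holds whichever other subjects are positive, provided that they are chosen independently of the dither. The next result shows that these probabilities have a bounded sum on average, although each of them is a supremum over its own offset.

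\begin{prop}\label{prop:dither}
For every $0<\gamma<1$, there exist a set $\cV\subseteq\cN$ with $|\cV|\le\gamma N$ and a random subset $\cD$ of $\cV$ such that the concentration functions $\psi_i$ of $a_i(\cD)$ satisfy
\begin{equation}\label{eq:dither}
\sum_{i=1}^M\sum_{x\notin\cV}\psi_i(a_i(x))\le\frac{288M}{\gamma}.
\end{equation}
\end{prop}
\begin{proof}
Let $\gamma_0=\gamma/6$. Put each subject, independently, in $\cV_1$ with probability $\gamma_0$, in $\cV_2$ with probability $\gamma_0$, and in neither set otherwise. Given these sets, and independently for $j=1,2$, choose $t_j$ uniformly from $[0,1/2]$ and let $\cD_j$ be a $t_j$-random subset of $\cV_j$. Set $\cV=\cV_1\cup\cV_2$ and $\cD=\cD_1\cup\cD_2$. Let $(t_j',\cD_j')$ be a copy of $(t_j,\cD_j)$ that is conditionally independent of it given $\cV_1,\cV_2$.

Fix one comparator and drop its index. Let $\psi$ be the concentration function of $a(\cD)$ given $\cV_1,\cV_2$, and let
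\[
\kappa_j(b)=P\big(|a(\cD_j)-a(\cD_j')|<b\;\big|\;\cV_1,\cV_2\big).
\]
A classical symmetrization argument gives
\begin{equation}\label{eq:symm}
\psi(b)\le\kappa_1(b)+\kappa_2(b).
\end{equation}
Indeed, fix $z$ and $b>0$. For integers $k$, let $p_k$ and $p_k'$ be the conditional probabilities that $a(\cD_1)$ and $a(\cD_2)-z$, respectively, lie in $[kb,(k+1)b)$. The conditional probability that $z\le a(\cD)<z+b$ is at most
\[
\sum_k p_k(p'_{-k}+p'_{-k-1})\le\sum_kp_k^2+\sum_k(p_k')^2,
\]
and the last two sums are at most $\kappa_1(b)$ and $\kappa_2(b)$.

Inequality~\eqref{eq:symm} replaces the supremum over offsets by a single random threshold, to which Proposition~\ref{prop:russo} applies. For a subject $x$, let $C_x$ be the event
\[
0\le a(\cD_1'\setminus\{x\})-a(\cD_1\setminus\{x\})<a(x).
\]
Given $\cV_1$ and $\cD_1'$, the function $\ind\{a(\cD_1)>a(\cD_1')\}$ of $\cD_1\subseteq\cV_1$ is non-decreasing. An element $x\in\cV_1\setminus\cD_1'$ is pivotal for it exactly when $C_x$ occurs. Therefore
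\[
\sum_x P(C_x,\ x\in\cV_1\setminus\cD_1')\le2.
\]
Given $t_1$ and $t_1'$, the event $C_x$ depends only on subjects other than $x$. It is thus conditionally independent of the event $x\in\cV_1\setminus\cD_1'$, which has probability $\gamma_0(1-t_1')\ge\gamma_0/2$. It follows that $\sum_xP(C_x)\le4/\gamma_0$.

If $x\notin\cV$ and $|a(\cD_1)-a(\cD_1')|<a(x)$, then either $C_x$ occurs, or the same event occurs with $\cD_1$ and $\cD_1'$ exchanged. Hence $\E\sum_{x\notin\cV}\kappa_1(a(x))\le8/\gamma_0$, and likewise for $\kappa_2$. By~\eqref{eq:symm}, the left side of~\eqref{eq:dither} has expectation at most $96M/\gamma$. Also, $\E|\cV|=\gamma N/3$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$, so some choice of $\cV_1,\cV_2$ satisfies both.
\end{proof}

\subsection{Many Sets with One Syndrome}
Rank the subjects in each comparator by their amounts. We will hide a sparse random group of subjects, treating three ranges of ranks differently. The top ranks contain few subjects. Near the hidden group, we can afford to make these subjects positive at a density that is uniform on $[0,1]$, even though the overall density stays below $\beta$. Proposition~\ref{prop:russo} then applies with $p_0=1$, which yields the sharp constant. The middle ranks are chosen to carry little of the sum~\eqref{eq:dither}. In the remaining ranks, the contribution of the hidden group concentrates around its mean. Splitting a threshold function into a head and a tail is a familiar device~\cite{S07}, and the choice of ranges follows the pigeonhole argument of strong regularity lemmas~\cite{AFKS00}.

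\begin{theorem}\label{thm:converse}
For all $\beta,\epsilon\in(0,1)$ there exists $\delta>0$, with $\log^*(1/\delta)=O(1/(\beta\epsilon^2))$, for which the following holds. If $N\ge1/\delta$ and $M\le(1-\epsilon)N$, then for any $M$ comparators there are at least $2^{\delta N}$ sets of size at most $\beta N$ that all produce the same vector of outputs.
\end{theorem}
\begin{proof}
Let $\alpha=\epsilon/24$, $\gamma=\min\{\alpha,\beta/2\}$ and $A=288/\gamma$. Take $\cV$, $\cD$ and $\psi_i$ from Proposition~\ref{prop:dither}, and let $\cU=\cN\setminus\cV$.

For each $i$, rank the subjects of $\cU$ in non-increasing order of $a_i$, breaking ties arbitrarily. Let $\cT_i(k)$ be the set of the first $k$ subjects, and let $b_i(k)$ be the amount of the $k^{\textnormal{th}}$ one. For $k>|\cU|$, put $\cT_i(k)=\cU$ and $b_i(k)=0$. Define
\[
\phi_i(k)=\psi_i(b_i(k)),\qquad\Phi(k)=\frac1N\sum_{i=1}^M\phi_i(k).
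\]
Each $\phi_i$ is non-increasing, and $\sum_k\Phi(k)\le A$ by~\eqref{eq:dither}.

\textbf{Step 1 (choice of ranges):} For a positive integer $s$, let
\begin{gather*}
\bar h(s)=\big\lceil(s+1)e^{s^2/\alpha}\big\rceil,\qquad
\omega(s)=\frac{\alpha\beta}{8s\bar h(s)},\\
L(s)=\left\lceil\frac{36A^2}{\alpha^2\omega(s)}\right\rceil .
\end{gather*}
Note that $s<\bar h(s)\le L(s)$. Set $s_0=\lceil A\rceil$, $s_{j+1}=L(s_j)$, $J=\lceil A/\alpha\rceil$ and $\delta=\epsilon\,\omega(s_J)/6$. We have $1/\delta\le s_{J+1}$, and $L(s)\le2^{2^s}$ for $s\ge A$. Hence $\log^*(1/\delta)=O(J)=O(1/(\beta\epsilon^2))$.

The $J$ intervals $(s_j,s_{j+1}]$, $0\le j<J$, are disjoint. For one of them, writing $s=s_j$, $L=L(s)$ and $\omega=\omega(s)$, we have
\begin{equation}\label{eq:gap}
\sum_{s<k\le L}\Phi(k)\le\alpha.
\end{equation}
Since $\sum_{s<k\le\bar h(s)}1/k\ge s^2/\alpha$, it follows from~\eqref{eq:gap} that some integer $h$ with $s<h\le\bar h(s)$ satisfies
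\begin{equation}\label{eq:head}
h\,\Phi(h)\le\alpha^2/s^2.
\end{equation}
We will also use $\omega s^2\le\alpha$ and $(1+\omega)^s\le2$.

\textbf{Step 2 (a random family of sets):} For $x\in\cU$, let
\[
\cB(x)=\bigcup_{i:\;x\in\cT_i(s)}\cT_i(h),
\]
and for a set $\cW$, let $\cB(\cW)=\bigcup_{x\in\cW}\cB(x)$. Let $\cU_0$ consist of the subjects of $\cU$ that lie in at most $s/\alpha$ of the sets $\cT_i(s)$. These sets have total size at most $Ns$, so $|\cU_0|\ge(1-2\alpha)N$. For $x\in\cU_0$ we have $|\cB(x)|\le sh/\alpha$.

Let $\cW$ be an $\omega$-random subset of $\cU_0$. Let $\cG$ be a $p$-random subset of $\cU$, with $p$ uniform on $[0,1]$. We take $\cD$, $\cW$ and $\cG$ to be independent, and set
\[
\cS=\cD\cup\big((\cG\cap\cB(\cW))\setminus\cW\big).
\]
We will find the required sets among the sets $\cS\cup\cE$, $\cE\subseteq\cW$.

Let $\cE$ be a uniformly random subset of $\cW$. Entropies below refer to the randomness of $\cE$ alone, with $\cD,\cW,\cG$ fixed. Put $c_i=\frac12a_i(\cW\setminus\cT_i(L))$, and define
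\begin{align*}
Y_i&=f_i(\cS\cup\cE),\\
Z_i&=\ind\{a_i(\cS)+c_i+a_i(\cE\cap\cT_i(s))\ge\theta_i\}.
\end{align*}
With $\mathbf Y=(Y_1,\ldots,Y_M)$ and $\oplus$ denoting addition modulo two,
\begin{equation}\label{eq:split}
H(\mathbf Y)\le\sum_iH(Z_i)+\sum_iH(Y_i\oplus Z_i).
\end{equation}

\textbf{Step 3 (the top ranks):} Fix $i$. The expectation of $H(Z_i)$ is at most the probability that $Z_i$ is a non-constant function of $\cE$. It is constant if $\cW\cap\cT_i(s)$ is empty, and $|\cW\cap\cT_i(s)|\ge2$ has probability at most $\omega^2s^2$. It remains to consider the case of a single subject.

Let $\cW^\circ=\cW\setminus\cT_i(s)$. This set is independent of $\cW\cap\cT_i(s)$, and it determines both $c_i$ and
\[
\cB^\circ=\big(\cB(\cW^\circ)\cup\cT_i(h)\big)\setminus\cW^\circ.
\]
For $x\in\cT_i(s)$, let
\[
g_x=\theta_i-c_i-a_i(\cD)-a_i\big((\cG\cap\cB^\circ)\setminus\{x\}\big).
\]
Suppose that $\cW\cap\cT_i(s)=\{x\}$. Then $x\in\cU_0$ and $\cB(x)\supseteq\cT_i(h)$. Thus $\cB(\cW)\setminus\cW$ consists of $\cB^\circ\setminus\{x\}$ together with some subjects of $\cB(x)\setminus\cT_i(h)$. These extra subjects have total amount at most $\ell=\lfloor sh/\alpha\rfloor\,b_i(h)$. Consequently, $Z_i$ can be non-constant only if $0<g_x\le a_i(x)+\ell$.

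We split this interval into two parts. First, $0<g_x\le a_i(x)$ says that $x$ is pivotal at $\cG$ for the non-decreasing function
\[
\cG\mapsto\ind\{a_i(\cD)+c_i+a_i(\cG\cap\cB^\circ)\ge\theta_i\}.
\]
Given $\cD$ and $\cW^\circ$, this is the same function for all $x\in\cT_i(s)$. Proposition~\ref{prop:russo} gives $\sum_{x\in\cT_i(s)}P(0<g_x\le a_i(x))\le1$. Second, since $\cD$ is independent of $\cW$ and $\cG$,~\eqref{eq:subadd} gives
\[
P\big(a_i(x)<g_x\le a_i(x)+\ell\big)\le\psi_i(\ell)\le\frac{sh}{\alpha}\phi_i(h).
\]
The event $\cW\cap\cT_i(s)=\{x\}$ has probability at most $\omega$ and is independent of $g_x$. Therefore
\[
\E H(Z_i)\le\omega^2s^2+\omega\Big(1+\frac{s^2h}{\alpha}\phi_i(h)\Big).
\]
Summing over $i$ and using~\eqref{eq:head}, we obtain
\begin{equation}\label{eq:top}
\sum_i\E H(Z_i)\le\omega(M+2\alpha N).
\end{equation}

\textbf{Step 4 (the other ranks):} Fix $i$ again, and let
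\[
\mu=a_i\big(\cW^\circ\cap\cT_i(L)\big),\qquad
\sigma^2=\sum_{x\in\cW\setminus\cT_i(L)}a_i(x)^2 .
\]
For $\cF\subseteq\cW\cap\cT_i(s)$, let $\pi_\cF$ be the probability over $\cE$ that $Y_i\ne Z_i$, given $\cE\cap\cT_i(s)=\cF$. A bit that equals one with probability $\pi$ has entropy at most $2\sqrt\pi$, so
\begin{equation}\label{eq:sqrt}
H(Y_i\oplus Z_i)\le2\sum_\cF\sqrt{\pi_\cF}.
\end{equation}

Fix $\cF$ and put $g=\theta_i-a_i(\cS)-c_i-a_i(\cF)$. Then $Z_i=\ind\{0\ge g\}$ and $Y_i=\ind\{\mu'+\xi\ge g\}$. Here $\mu'\in[0,\mu]$ is the contribution of the subjects of $\cE$ with ranks in $(s,L]$, and $\xi=a_i(\cE\setminus\cT_i(L))-c_i$.

If $\sigma=0$, then $\xi=0$, and $\pi_\cF=0$ unless $g\in(0,\mu]$. If $\sigma>0$, then every $g\notin(0,\mu]$ lies in one of the intervals
\[
(\mu+j\sigma,\ \mu+(j+1)\sigma]\quad\textnormal{or}\quad(-(j+1)\sigma,\ -j\sigma]
\]
with an integer $j\ge0$. On these intervals, $Y_i\ne Z_i$ requires $\xi>j\sigma$ or $\xi<-j\sigma$, respectively. Hoeffding's inequality then gives $\pi_\cF\le e^{-2j^2}$. We now average over $\cD$, with $\cW$ and $\cG$ fixed. Since $2\sum_{j\ge0}e^{-j^2}<3$, in both cases
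\begin{equation}\label{eq:avgD}
\E_\cD\sqrt{\pi_\cF}\le\psi_i(\mu)+3\psi_i(\sigma).
\end{equation}

By~\eqref{eq:subadd}, $\E\psi_i(\mu)\le\omega\sum_{s<k\le L}\phi_i(k)$. To bound the second term, let $\nu_j$ be the number of subjects of $\cW$ with ranks in $(jL,(j+1)L]$. Then $\sigma\le\sum_{j\ge1}\sqrt{\nu_j}\,b_i(jL)$, and $\E\lceil\sqrt{\nu_j}\,\rceil\le2\,\E\sqrt{\nu_j}\le2\sqrt{\omega L}$. By~\eqref{eq:subadd} and the monotonicity of $\phi_i$,
\[
\E\psi_i(\sigma)\le2\sqrt{\omega L}\sum_{j\ge1}\phi_i(jL)\le2\sqrt{\frac\omega L}\sum_{k\ge1}\phi_i(k).
\]
The number of terms in~\eqref{eq:sqrt} is independent of $(\mu,\sigma)$, and its expectation is at most $(1+\omega)^s\le2$. We combine~\eqref{eq:sqrt} and~\eqref{eq:avgD}, sum over $i$, and use~\eqref{eq:gap} and the definition of $L$. This gives
\begin{equation}\label{eq:rest}
\sum_i\E H(Y_i\oplus Z_i)\le4N\Big(\alpha\omega+6A\sqrt{\tfrac\omega L}\Big)\le8\alpha\omega N.
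\end{equation}

\textbf{Step 5 (conclusion):} Let $w=\E|\cW|$, so that $(1-2\alpha)\omega N\le w\le\omega N$. By~\eqref{eq:split},~\eqref{eq:top} and~\eqref{eq:rest},
\[
\E\big[|\cW|-H(\mathbf Y)\big]\ge(\epsilon-12\alpha)\omega N=\frac{\epsilon\omega N}2\ge3\delta N.
\]
When $|\cW|>2\omega N$, we have $|\cW|\le2(|\cW|-w)^2/(\omega N)$. The variance of $|\cW|$ is at most $\omega N$, so this event contributes at most $2$ to the expectation above. Since $\delta N\ge1$, some choice of $\cD,\cW,\cG$ satisfies $|\cW|\le2\omega N$ and
\[
H(\cE\,|\,\mathbf Y)=|\cW|-H(\mathbf Y)\ge\delta N.
\]
For this choice, some value of $\mathbf Y$ is shared by at least $2^{\delta N}$ sets $\cE$. The corresponding sets $\cS\cup\cE$ are distinct, because $\cS\cap\cW=\emptyset$. Each of them has size at most
\[
|\cV|+\Big(\frac{sh}\alpha+1\Big)|\cW|\le\frac{\beta N}2+\frac{4sh\,\omega N}{\alpha}\le\beta N.\qedhere
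\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} also rules out almost exact recovery. A Hamming ball of radius $o(N)$ contains only $2^{o(N)}$ sets. Thus, for fixed $\beta$, a decoder that misclassifies $o(N)$ subjects in the worst case still needs $(1-o(1))N/(Q-1)$ tests. The same is true of a decoder that is given $o(N)$ bits of arbitrary side information.
\end{remark}

\begin{remark}
By~\cite{AH09}, $O(N\beta\log(1/\beta))$ monotone Boolean functions can distinguish all sets of size at most $\beta N$, for $\beta\le1/2$. Theorem~\ref{thm:converse} shows that monotone \emph{threshold} functions fall short of this by a factor that is unbounded as $\beta\to0$.
\end{remark}

\section{Code Construction}\label{sec:construction}
The construction uses one quantizer for all tests, with equidistant thresholds $\eta_r=r\eta$, $1\le r\le Q-1$, and a saturating top level. It rests on two known ideas. The first is to read a count by repeating a pool at several thresholds, as in~\cite{TMS26}. The second is to concatenate codes for geometrically decreasing numbers of unresolved subjects, as in~\cite{MNS07,AH09,KP21}.

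\subsection{Reading a Count}
\begin{prop}\label{prop:read}
For every integer $K\ge1$, there is a set of $O(1+K/Q)$ positive rationals $\lambda$, independent of $\eta$, with the following property. For every non-negative integer row $a$, the outcomes of the tests $(\eta/\lambda)a$ determine $\min\{a(\cS),K\}$.
\end{prop}
\begin{proof}
Let $r=Q-1$. The test $(\eta/\lambda)a$ compares $a(\cS)$ with $\lambda,2\lambda,\ldots,r\lambda$. Since $a(\cS)$ is an integer, it suffices that each interval $(v-1,v]$, $v=1,\ldots,K$, contains one of these points for some $\lambda$. We use all positive numbers $\lambda=2^k-i/r$ with integers $k\ge0$ and $0\le i\le2^{k+1}$, where $2^k\le\max\{1,2K/r\}$. There are $O(1+K/Q)$ of them.

The value $\lambda=1$ handles $v\le r$. For $v>r$, choose $k$ with $2^{k-1}r<v\le2^kr$, and let $j=\lceil v/2^k\rceil$, so that $r/2<j\le r$. As $i$ increases from $0$, the point $j\lambda$ starts in $[v,v+2^k)$ and decreases in steps of size $j/r\in(1/2,1]$. It therefore lies in $(v-1,v]$ for some $i\le2^{k+1}$, and this $\lambda$ is positive.
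\end{proof}

A code uses finitely many values of $\lambda$. Taking $\eta$ to be a common multiple of their numerators makes all amounts integers.

\subsection{Probabilistic Construction}
\begin{prop}\label{prop:scale}
Let $1\le u\le N/2$, let $d\in[1,2u]$ be real, and let $B\ge64$ be an integer. Put
\[
\rho=\left\lceil\frac{8d\ln(2eN/d)}{\ln B}\right\rceil,\qquad K=\left\lceil\frac{32uB\ln B}{d}\right\rceil.
\]
There are $\rho$ rows with entries in $\{0,\ldots,B\}$ with the following property. If $|\cS|,|\cS'|\le u$ and $d/2<|\cS\triangle\cS'|\le d$, then $\min\{a(\cS),K\}\ne\min\{a(\cS'),K\}$ for one of the rows $a$.
\end{prop}
\begin{proof}
Let $p=\min\{1,2\ln B/d\}$. Choose the entries independently, each equal to zero with probability $1-p$ and uniform on $\{1,\ldots,B\}$ otherwise.

Consider a vector in $\{0,\pm1\}^N$ with weight in $(d/2,d]$. A row is orthogonal to it with probability at most $(1-p)^{d/2}+1/B\le2/B$. The probability that at least $\rho/2$ rows are orthogonal to it is at most
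\[
2^\rho(2/B)^{\rho/2}\le B^{-\rho/4}\le(2eN/d)^{-2d}.
\]
There are at most $(2eN/d)^d$ such vectors. So with probability greater than $1/2$, each of them is orthogonal to fewer than $\rho/2$ rows.

Also with probability greater than $1/2$, any $u$ columns contain fewer than $8u\rho p$ non-zero entries. This is trivial if $p=1$. Otherwise $\rho p\ge16\ln(eN/u)$, and by the Chernoff bound, each of the at most $(eN/u)^u$ sets of columns fails with probability at most $e^{-8u\rho p}$.

Fix a matrix with both properties. The values $a(\cS)$ sum to less than $8u\rho pB\le\rho K/2$, so fewer than $\rho/2$ rows have $a(\cS)\ge K$. Hence some row has both $a(\cS)<K$ and $a(\cS)\ne a(\cS')$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $1\le u\le N/2$ and $2\le Q\le N$,
\[
n^*(N,u,Q)=O\!\left(\frac{u\log(N/u)}{\log Q}+\frac{\min\{N,\,u\log^2N\}}{Q}\right).
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\log(N/u)\ge1$. For integers $0\le j\le\log(2u)$, apply Proposition~\ref{prop:scale} with $d=d_j=2^{1-j}u$, and read each row using Proposition~\ref{prop:read}. We call the resulting tests \emph{layer $j$}. This layer separates all pairs of sets of size at most $u$ whose symmetric difference has size in $(d_j/2,d_j]$.

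If $2^j\le\sqrt Q$, take $B=\max\{64,\lfloor Q^{1/4}\rfloor\}$. Then $K=O(Q)$, and the layer has $O(1+2^{-j}u(\Lambda+j)/\log Q)$ tests. If $2^j>\sqrt Q$, take $B=64$. Then $K=O(2^j)$, and the layer has $O(u(\Lambda+j)(2^{-j}+1/Q))$ tests. The number of layers is $O(u\Lambda/\log Q)$, because $\log Q\le\log N\le\Lambda(1+\log u)$. Hence layers $0,\ldots,j_0$ together have
\begin{equation}\label{eq:layers}
O\!\left(\frac{u\Lambda}{\log Q}+\frac{u\,j_0(\Lambda+j_0)}{Q}\right)
\end{equation}
tests. Using all layers proves the bound with $u\log^2N$.

For the bound with $N$, let $d^*=N/(200Q^2)$ and keep only the layers with $d_j>d^*$. These have $j=O(\log Q)$, so by~\eqref{eq:layers} they cost $O(u\Lambda/\log Q)$ tests. It remains to separate sets that differ in at most $d^*$ subjects.

Assign each subject to one of $\rho=\lceil N/Q\rceil$ pools uniformly at random, and do this four times independently. Consider a set of $k\le d^*$ subjects. If none of them is alone in its pool in a given assignment, then at least $k/2$ of them fall into a pool occupied by an earlier one. This has probability at most $2^k(k/\rho)^{k/2}$. The expected number of $k$-sets for which it happens all four times is at most
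\[
\Big(\frac{eN}k\Big)^k\Big(\frac{16k^2}{\rho^2}\Big)^k\le\Big(\frac{16eQ^2k}{N}\Big)^k\le4^{-k}.
\]
Since $\sum_{k\ge1}4^{-k}<1$, we can fix the pools so that every non-empty set of size at most $d^*$ meets some pool in exactly one subject. The numbers of positives in the $4\rho$ pools then separate the remaining pairs. By Proposition~\ref{prop:read}, a pool of size $K$ is counted exactly by $O(1+K/Q)$ tests. The pool sizes add up to $4N$, so this takes $O(N/Q)$ tests.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} is an existence result. Its alphabet grows with $N$, and we make no claim about decoding complexity.
\end{remark}

\section{The Optimal Number of Tests}\label{sec:optimal}
\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $0<\beta\le1/2$ there is $N_0(\beta)$ such that, for $N\ge N_0(\beta)$ and $2\le Q\le N$, the order of $n^*(N,\lfloor\beta N\rfloor,Q)$ is given by~\eqref{eq:order}.
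\item[(b)] If $u\le N$ and $(u/N)\log^*N\to\infty$, then $n^*(N,u,Q)\ge(1-o(1))N/(Q-1)$, uniformly in $Q$. In particular, $n^*(N,u,2)\sim N$.
\item[(c)] If $u=o(N/\log^2N)$, then $n^*(N,u,2)=o(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), fix $\epsilon$ and apply Theorem~\ref{thm:converse} with $\beta=\min\{u/N,1/2\}$. The assumption gives $N\ge1/\delta$ for large $N$. A code with $n(Q-1)\le(1-\epsilon)N$ then has at least two sets of size at most $u$ with the same syndrome. Individual testing gives $n^*(N,u,2)\le N$.

For (a), the upper bound is Theorem~\ref{thm:upper}. The lower bound follows from (b) and the counting bound $Q^n\ge\binom Nu\ge(N/u)^u$. Part (c) is a special case of Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Three questions are left open. We do not determine the leading constant for $Q\ge3$. For $Q=2$, parts (b) and (c) place the onset of individual testing only between the orders $N/\log^2N$ and $N/\log^*N$. Finally, the dither in Proposition~\ref{prop:dither} has a random size, so the converse does not cover codes designed for one exactly known number of positives.
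\end{remark}

\end{document}
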